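\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Rand}{\mathrm{R}^{\rightarrow}}
\newcommand{\Rbal}{\mathrm{R}^{\rightarrow,\mathsf{bal}}}
\newcommand{\SCDP}{\mathrm{SCDP}}
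\newcommand{\Sbal}{\mathrm{SCDP}^{\mathsf{bal}}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cl}{cl}

\title{Tight Bounds on Differentially Private Learning of Algebraic Classes\\ via a Kakeya-Type Covering Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of pure differential privacy for concepts defined by polynomial equations over a prime field $\F_p$. \citet{FX} showed that this cost is governed by one-way communication complexity, and that lines in $\F_p^2$ require $\log p-O(1)$ bits although their Littlestone dimension is $2$. We give a general theory of such classes. For fixed dimension and degree, and sufficiently small constant error, we prove the following.
\begin{itemize}
\item Every class $\cC$ of irreducible varieties of codimension $r$ requires $\frac1r\log|\cC|-\log p-1$ bits, and correspondingly many samples. Thus the generic $\log|\cC|$ upper bound loses essentially at most a factor $r$. For every $r$, the lower bound is attained up to an additive constant.
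\item For every algebraic family of irreducible varieties, the communication complexity under the balanced distribution is $\kappa\log p\pm O(1)$, where $\kappa$ is an \emph{integer} given by a formula in transcendence degrees. The sample complexity of $\alpha$-private learning under this distribution is $\Theta(\kappa\log p/\alpha)\pm O(1/\alpha)$, with absolute constants in the main term.
\item Every class defined by a Boolean combination of polynomial equations either reduces to $O(1)$ equality tests, or requires $\log p-O(1)$ bits and $\Theta(\log p)$ samples.
\end{itemize}
The main tool is a structure theorem for arbitrary hypotheses. For any $B\subseteq\F_p^n$, all bounded-degree varieties on which $B$ is dense can be covered by bounded-degree varieties of total size $O(|B|)$. This theorem also gives the sharp Kakeya bound under the polynomial Wolff axioms over prime fields, in every dimension and for varieties of any bounded degree.
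\end{abstract}

\section{Introduction}

A learning algorithm is differentially private if replacing one training example barely changes the distribution of the hypothesis it outputs \citep{DMNS}. We are concerned with how many examples such an algorithm needs. For pure differential privacy and constant parameters, we denote this number by $\SCDP(\cC)$, where $\cC$ is the concept class. Definitions appear in Section~\ref{sec:prelims}.

\citet{KLNRS} proved that $\SCDP(\cC)=O(\log|\cC|)$. This bound can be very loose, because the hypothesis need not belong to $\cC$. For instance, single points are learnable from $O(1)$ examples \citep{BKN}. Building on \citet{BNS}, \citet{FX} identified the right quantity. Give Alice a concept $f\in\cC$ and Bob a point $x$. Then $\SCDP(\cC)$ equals, up to constants, the number of bits that Alice must send for Bob to compute $f(x)$ using shared randomness.

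Feldman and Xiao exhibited two reasons for this number to be large. One is a large Littlestone dimension, which accounts for thresholds and halfspaces. This obstruction is now known to apply to approximate differential privacy as well \citep{ALMM}, and to be the only obstruction to learnability in that model \citep{BLM}. The other is specific to pure privacy, and was given by an example. The class of lines in $\F_p^2$ has Littlestone dimension $2$, yet it requires $\log p-7$ bits \citep{FX,Aaronson}.

Points and lines are both solution sets of polynomial equations. All classes defined by a fixed system of equations have bounded Littlestone dimension \citep{CF}, so they are learnable from a number of examples independent of $p$, both without privacy and with approximate privacy. It is natural to ask which of them are expensive under pure privacy, and how expensive they are. The proof for lines counts pairwise intersections in the plane. In higher codimension two concepts are typically disjoint, and one hypothesis can serve many concepts by containing a variety of intermediate dimension. Moreover, a hypothesis is an arbitrary subset of $\F_p^n$, with no algebraic structure. Bounding the number of concepts that a small set can contain is a problem of Kakeya type.

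\subsection{Our results}

We solve this Kakeya problem over prime fields, up to constant factors, and apply the solution to private learning. Throughout, a \emph{variety} is irreducible over the algebraic closure. An \emph{$\F_p$-variety} is one defined over $\F_p$, and we identify it with the indicator function of its $\F_p$-points. We write $\Rand_\varepsilon$ for public-coin one-way communication complexity with error $\varepsilon$, and $\SCDP_{\alpha,\varepsilon}$ for the sample complexity of $\alpha$-private learning with error $\varepsilon$.

Our first result is a distribution-free lower bound. It needs no information about the class other than its size.

\begin{theorem}\label{thm:size}
For all $n,t$ there is $\varepsilon_0>0$ such that the following holds for all sufficiently large primes $p$. Let $\cC$ be any nonempty class of $\F_p$-varieties in $\F_p^n$ of degree at most $t$ and codimension $r\ge1$. Then for all $\varepsilon\le\varepsilon_0$ and $\alpha>0$,
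\[
\Rand_\varepsilon(\cC)\ge \frac{\log|\cC|}{r}-\log p-1
\qquad\text{and}\qquad
\SCDP_{\alpha,\varepsilon}(\cC)\ge\frac1\alpha\Big(\frac{\ln|\cC|}{r}-\ln p-1\Big).
\]
\end{theorem}

For lines in the plane this gives $\log p-1$ bits. For every $r$, graphs of polynomial maps attain the communication bound up to an additive constant (Section~\ref{sec:apps}).

Our second result is an exact formula. The \emph{balanced distribution} of a concept $V$ draws a uniform point of $V$ with probability $1/2$, and a uniform point of $\F_p^n$ otherwise. This is the distribution that Feldman and Xiao use for lines. The superscript $\mathsf{bal}$ means that accuracy is required only under it.

\begin{theorem}\label{thm:exact}
Fix finitely many integer polynomials in $y=(y_1,\dots,y_m)$ and $x=(x_1,\dots,x_n)$, and let $V_y$ be their common zero set in $x$. Let $\cC_p$ consist of those $V_y$, $y\in\F_p^m$, that are varieties of dimension less than $n$. There are $\varepsilon_0>0$ and \emph{integers} $\kappa_p\ge0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is $c$ such that for all primes $p\ge c$ and all $\alpha\in(0,1]$,
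\[
\big|\Rbal_\varepsilon(\cC_p)-\kappa_p\log p\big|\le c
\qquad\text{and}\qquad
\frac{\kappa_p\ln p-c}{\alpha}\le\Sbal_{\alpha,\varepsilon}(\cC_p)\le\frac{c_1\kappa_p\ln p+c}{\alpha},
\]
where $c_1$ is an absolute constant.
\end{theorem}

The integer is defined in Definition~\ref{def:kappa}. It is the nonnegative part of
\[
\max_y\ \min_{V_y\subseteq W\subsetneq\A^n}\big(I(W;y)-\codim W\big),
\]
where $I$ is mutual information with transcendence degree in place of entropy. The optimal protocol is always of one form: Alice chooses a bounded-degree variety $W\supseteq V_y$ from a public random list and sends a hash of it. No other protocol saves more than $O(1)$ bits.

Our third result returns to the distribution-free model and covers all algebraic classes. An \emph{equality test} is a predicate $a(y)=b(x)$, where $a$ and $b$ are arbitrary functions.

\begin{theorem}\label{thm:gap}
Let $\varphi(y,x)$ be a Boolean combination of polynomial equations with integer coefficients, and let $\cC_p=\{\varphi(y,\cdot):y\in\F_p^m\}$. There are $c,\varepsilon_0>0$ such that for every prime $p$, either $\varphi$ is a Boolean function of at most $c$ equality tests on $\F_p^m\times\F_p^n$, or $\Rand_{\varepsilon_0}(\cC_p)\ge\log p-c$. In the first case $\SCDP(\cC_p)=O(1)$, and in the second $\SCDP(\cC_p)=\Theta(\log p)$.
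\end{theorem}

Thus every algebraic class that is not built from boundedly many equality tests separates pure from approximate privacy. The class of lines is the cheapest such class.

All three theorems rest on the following description of the varieties that an arbitrary set can contain.

\begin{theorem}[Covering theorem]\label{thm:cover}
For all $n,t$ and $\delta\in(0,1]$ there is $\Gamma$ with the following property. For every prime $p$ and every $B\subseteq\F_p^n$ there is a set $\cW$ of varieties of degree at most $\Gamma$ such that
\begin{enumerate}
\item[(i)] every variety $V$ of degree at most $t$ with $|V\cap B|\ge\delta p^{\dim V}$ lies in a member of $\cW$;
\item[(ii)] $\sum_{W\in\cW}p^{\dim W}\le\Gamma|B|$;
\item[(iii)] $|W\cap B|\ge p^{\dim W}/\Gamma$ for every $W\in\cW$.
\end{enumerate}
\end{theorem}

The proof starts as in \citet{Dvir}. A sparse set $B$ lies on a hypersurface of degree $D\ll p$, and so does every variety on which $B$ is dense. The main step is to pass from degree $D$ to bounded degree. We attach to each point of the hypersurface a bounded-degree polynomial that vanishes there, in such a way that almost all points of any bounded-degree subvariety receive the \emph{same} polynomial. This partitions $B$ into pieces of lower dimension while keeping most of each subvariety together, and we recurse.

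The constants $\Gamma$ and $\varepsilon_0$ come from a compactness argument, and we give no explicit bounds on them. The exact formula is for the balanced distribution. In the distribution-free model we do not determine the leading constant in general.

\subsection{Related work}

Pure private learning has several general characterizations \citep{BNS,FX,AMSY,YDL}. They reduce it to other optimization problems, which still have to be solved for a given class. Under approximate privacy, the sample complexity is at most nearly linear in the Littlestone dimension \citep{MY}. Lines are also hard for statistical query learning \citep{Feldman17}. For general, non-algebraic problems, constant communication does not imply a reduction to equality tests \citep{HHH,HWZ}. The literature on algebraic communication \citep{Abelson,BDHLM} concerns protocols that are algebraic by definition, whereas ours are unrestricted.

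Our upper bound uses random binning, as in \citet{SW} and \citet{BR}. The dividing line in Theorem~\ref{thm:gap} is modeled on weak normality in stability theory \citep{HP}. It is also related to the non-extractable common information of a point and a line \citep{CMRSV}.

The closest predecessors of Theorem~\ref{thm:cover} are in three dimensions. \citet{EH} proved that $p^2$ lines in $\F_p^3$, with at most $p$ in any plane, cover $\Omega(p^3)$ points. Their proof and that of \citet{Kollar} use the flecnode polynomial, following \citet{GK}, in degrees below the characteristic. \citet{GZa} extended flecnodes to families of curves in three-space. In higher dimensions, \citet{EOT} proved Kakeya maximal estimates for curves, \citet{Oberlin} bounded unions of lines in terms of their number, and \citet{Walsh} bounded incidences in terms of concentration on subvarieties of arbitrary degree. We are not aware of an earlier result that, in all dimensions, confines the obstructions to varieties of \emph{bounded} degree. This is what our applications need. To prove it, we adapt the differentiation argument of \citet{EKL}, and its use along chains of curves by \citet{HK}, to differential fields.

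\section{Preliminaries}\label{sec:prelims}

\subsection{Private learning and communication}

The error of a hypothesis $h$ for a concept $f$ and a distribution $\cD$ is $\Pr_{x\sim\cD}[h(x)\ne f(x)]$. A learner maps $N$ labeled examples to an arbitrary hypothesis. It is \emph{$\alpha$-private} if, on every input, replacing one example changes the probability of each output by a factor of at most $e^\alpha$. It \emph{learns $(f,\cD)$ with error $\varepsilon$} if, given $N$ independent points from $\cD$ labeled by $f$, it outputs a hypothesis of error at most $\varepsilon$ with probability at least $3/4$. We let $\SCDP_{\alpha,\varepsilon}(\cC)$ be the least $N$ for which one $\alpha$-private learner does so for all $f\in\cC$ and all $\cD$, and we put $\SCDP=\SCDP_{1,1/4}$.

In a one-way protocol of cost $k$, Alice holds $f$ and sends a string in $\{0,1\}^k$. Bob holds $x$ and outputs a guess for $f(x)$. The players share random coins. We let $\Rand_\varepsilon(\cC)$ be the least cost of a protocol that errs with probability at most $\varepsilon$ on every input. Repetition gives $\Rand_\varepsilon=O(\Rand_{1/3}\log(1/\varepsilon))$, and \citet{FX} proved that $\SCDP=\Theta(\Rand_{1/3})$.

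The quantities $\Sbal_{\alpha,\varepsilon}$ and $\Rbal_\varepsilon$ are defined in the same way, except that for each $f$ the points are drawn from its balanced distribution. Privacy is still required on all inputs. We obtain all our lower bounds from the following standard argument.

\begin{lemma}\label{lem:packing}
Consider a finite nonempty list of pairs $(f,\cD)$. Suppose that every hypothesis has error at most $2\varepsilon$ for at most a $\theta$ fraction of them. Then a protocol with error at most $\varepsilon$ on each pair has cost at least $\log(1/\theta)-1$. An $\alpha$-private learner with error $\varepsilon$ on each pair has $N\ge(\ln(1/\theta)-1)/\alpha$.
\end{lemma}

\begin{proof}
Fix the coins of a protocol of cost $k$ so that its average error over the list is at most $\varepsilon$. Each message now determines a hypothesis. For at least half of the pairs, the hypothesis of Alice's message has error at most $2\varepsilon$. Hence $2^k\theta\ge1/2$.

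For each pair there is a sample on which the learner succeeds with probability at least $3/4$. By privacy, on one fixed sample it succeeds for each pair with probability at least $\frac34e^{-\alpha N}$. Averaging over the list gives $\frac34e^{-\alpha N}\le\theta$.
\end{proof}

\subsection{Varieties}

Let $V\subseteq\A^n$ be a variety of dimension $v$ and degree at most $t$ over an algebraically closed field. We use the following standard facts. The last two concern the field $\overline{\F}_p$, and $V(\F_p)$ denotes $V\cap\F_p^n$.

\begin{enumerate}
\item[(V1)] (B\'ezout.) Let $H$ be a polynomial of degree at most $D$ that does not vanish identically on $V$. The components of $V\cap\{H=0\}$ have dimension $v-1$ and total degree at most $tD$. At a smooth point of $V$, the restriction $H|_V$ vanishes to order at most $tD$.
\item[(V2)] $V$ is the zero set of the polynomials of degree at most $t$ that vanish on it. These include $n-v$ polynomials whose gradients are independent at the generic point of $V$. The closure of a linear image of $V$ has degree at most $t$.
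\item[(V3)] $|V(\F_p)|\le tp^v$. Hence a polynomial $H$ as in (V1) has at most $tDp^{v-1}$ zeros in $V(\F_p)$.
\item[(V4)] If $V$ is an $\F_p$-variety, then $|V(\F_p)|=(1+O_{n,t}(p^{-1/2}))p^v$ \citep{LW}.
\end{enumerate}

For $W\subseteq X$ we write $\codim_XW=\dim X-\dim W$.

\section{The covering theorem}\label{sec:cover}

We derive Theorem~\ref{thm:cover} from the following lemma, which is proved in Section~\ref{sec:key}. It is essential that the degree of $H_V$ be linear in $D$.

\begin{lemma}\label{lem:key}
For all $n,t\ge1$ there is $c_0\ge1$ with the following property. Let $P$ be a nonzero polynomial in $n$ variables over $\overline{\F}_p$ of degree at most $D$, where $1\le D<p/c_0$. One can assign to each zero $x$ of $P$ a nonzero polynomial $Q_x$ of degree at most $c_0$, with $Q_x(x)=0$, so that the following holds. For every variety $V\subseteq\{P=0\}$ of degree at most $t$ there is a polynomial $H_V$ of degree at most $c_0D$, not identically zero on $V$, such that $Q_x$ is the same for all $x\in V$ with $H_V(x)\ne0$.
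\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We prove a relative version by induction on $d$. In it, $B\subseteq X(\F_p)$ for a variety $X$ of dimension $d$ and degree at most $t'$, property (i) is required only for $V\subseteq X$, and $\Gamma$ may also depend on $d$ and $t'$. The theorem is the case $X=\A^n$. If $B$ is empty, take $\cW=\emptyset$. Otherwise, if $d=0$, take $\cW=\{X\}$.

Let $d\ge1$, and let $c_0$ be the constant of Lemma~\ref{lem:key} for $d$ variables and degree $t$. Choose $\eta>0$ with $tc_0d\eta^{1/d}\le\delta/2$. If $|B|\ge\eta p^d$, take $\cW=\{X\}$.

Suppose that $|B|<\eta p^d$. Let $\pi:\A^n\to\A^d$ be a linear map with $\pi(X)$ dense. There are more than $|B|$ monomials in $d$ variables with all exponents at most $\lfloor|B|^{1/d}\rfloor$. So some nonzero $P$ of degree at most $D=d\lfloor|B|^{1/d}\rfloor$ vanishes on $\pi(B)$. By the choice of $\eta$,
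\begin{equation}\label{eq:degree}
tc_0D\le\delta p/2 .
\end{equation}
Apply Lemma~\ref{lem:key} to $P$, and partition $B$ into the nonempty sets $B_Q=\{x\in B:Q_{\pi(x)}=Q\}$. The polynomial $Q\circ\pi$ does not vanish identically on $X$. So $X\cap\{Q\circ\pi=0\}$ has at most $t'c_0$ components $X'$, each of dimension $d-1$ and degree at most $t'c_0$. Apply the induction hypothesis to every pair $(X',B_Q\cap X')$ with parameter $\delta/2$. Let $\Gamma'$ be its constant, and let $\cW$ be the union of the resulting sets. Property (iii) is inherited. Since the sets $B_Q$ are disjoint,
\[
\sum_{W\in\cW}p^{\dim W}\le\sum_Qt'c_0\Gamma'|B_Q|=t'c_0\Gamma'|B| ,
\]
which gives (ii).

For (i), let $V\subseteq X$ have dimension $v$ and degree at most $t$, with $|V\cap B|\ge\delta p^v$. By (V3) and \eqref{eq:degree}, $P\circ\pi$ vanishes on $V$. The lemma therefore applies to the closure of $\pi(V)$. It gives $H$ and $Q$ such that $Q_{\pi(x)}=Q$ on the dense subset of $V$ where $H\circ\pi\ne0$. Thus $Q\circ\pi$ vanishes on $V$. By (V3) and \eqref{eq:degree} again,
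\[
|V\cap B_Q|\ge\delta p^v-tc_0Dp^{v-1}\ge\tfrac{\delta}{2}p^v .
\]
Being irreducible, $V$ lies in one of the components $X'$ associated with $Q$. By induction it lies in a member of $\cW$.
\end{proof}

We now state the theorem in the form used for lower bounds. Given $n$ and $t$, let $\Gamma\ge1$ be the constant for $\delta=1/4$, and put $\varepsilon_0=1/(10\Gamma)$. For $\F_p$-varieties $V\subsetneq X$, let $\cD_{V,X}$ be the equal mixture of the uniform distributions on $V(\F_p)$ and $X(\F_p)$. Say that a set $B\subseteq X(\F_p)$ \emph{isolates} $V$ if
\[
|B|<p^{\dim X}/\Gamma\qquad\text{and}\qquad|B\cap V|\ge p^{\dim V}/4 .
\]

\begin{corollary}\label{cor:isolate}
Let $X\subseteq\A^n$ be an $\F_p$-variety, where $p$ is large in terms of $n$, $t$ and $\deg X$. Let $V$ range over the $\F_p$-varieties $V\subsetneq X$ of degree at most $t$.
\begin{enumerate}
\item[(a)] For each $B\subseteq X(\F_p)$ there is a set $\cW$ of $\F_p$-varieties $W\subsetneq X$ of degree at most $\Gamma$ such that $\sum_{W\in\cW}p^{-\codim_XW}<1$ and every $V$ isolated by $B$ lies in a member of $\cW$.
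\item[(b)] Suppose that $f$ equals $b$ on all but an $\varepsilon_0$ fraction of $V(\F_p)$, and equals $1-b$ on all but an $\varepsilon_0$ fraction of $X(\F_p)$. If $h$ has error at most $2\varepsilon_0$ for $(f,\cD_{V,X})$, then $\{x\in X(\F_p):h(x)=b\}$ isolates $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) we may assume that $|B|<p^{\dim X}/\Gamma$, and take $\cW$ from Theorem~\ref{thm:cover}. By (iii) and (V3), a polynomial of bounded degree that vanishes on $W\cap B$ vanishes on $W$. By (V2), $W$ is then contained in $X$ and in its own Frobenius conjugate. So $W$ is an $\F_p$-variety inside $X$. Property (ii) gives the bound on the sum, which in turn excludes $W=X$.

The set in (b) contains at least a $1-5\varepsilon_0\ge1/2$ fraction of $V(\F_p)$, and at most a $5\varepsilon_0=1/(2\Gamma)$ fraction of $X(\F_p)$. Now use (V4).
\end{proof}

\subsection{Applications}\label{sec:apps}

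\paragraph{A lower bound from the size of the class.}
The hard distribution places its negative examples on a smallest variety that contains many concepts.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $v=n-r$ and $\Lambda=|\cC|^{1/r}$. We may assume that $\Lambda\ge p$. Write $\cC_X$ for the set of members of $\cC$ contained in $X$. Among the $\F_p$-varieties $X$ of degree at most $\Gamma$ with
\[
\dim X>v\qquad\text{and}\qquad|\cC_X|\ge\Lambda^{\dim X-v},
\]
choose one of least dimension. One exists because $\A^n$ qualifies.

Every $\F_p$-variety $W\subsetneq X$ of degree at most $\Gamma$ satisfies $|\cC_W|\le\Lambda^{\dim W-v}$. This holds by minimality if $\dim W>v$, and trivially otherwise. Hence $|\cC_W|/|\cC_X|\le\Lambda^{-\codim_XW}$. By Corollary~\ref{cor:isolate}(a), the fraction of $\cC_X$ isolated by any one set is at most
\[
\sum_{W\in\cW}\Lambda^{-\codim_XW}\le\frac p\Lambda\sum_{W\in\cW}p^{-\codim_XW}\le\frac p\Lambda .
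\]
By Corollary~\ref{cor:isolate}(b), Lemma~\ref{lem:packing} applies to the pairs $(V,\cD_{V,X})$, $V\in\cC_X$, with $\theta=p/\Lambda$.
\end{proof}

\paragraph{Tightness.}
Let $\cC$ consist of the curves $\{(s,f_1(s),\dots,f_r(s))\}$ in $\F_p^{1+r}$, where $\deg f_i\le t$. Then $|\cC|=p^{r(t+1)}$, and the theorem gives $t\log p-1$ bits. For a matching protocol, the players share a uniform $a\in\F_p^r$ and a random hash function with $\lceil2p^t/\varepsilon\rceil$ values. Alice sends the hash of $\sum_ia_if_i$. Bob, holding $(s,u)$, accepts if this is the hash of one of the $p^t$ polynomials of degree at most $t$ whose value at $s$ is $\sum_ia_iu_i$. He always accepts a point of the curve, and accepts any other point with probability at most $1/p+\varepsilon/2$. For large $p$ the cost is $t\log p+\log(1/\varepsilon)+O(1)$. So the factor $1/r$ cannot be improved.

\paragraph{Kakeya sets.}
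The following is a prime-field analogue of the Kakeya conjecture under the polynomial Wolff axioms of \citet{GZb}. For lines in $\F_p^3$ it is essentially the theorem of \citet{EH}.

\begin{corollary}
Let $p$ be large in terms of $n,t$, and let $\cC$ be a set of $v$-dimensional $\F_p$-varieties in $\A^n$ of degree at most $t$. If every variety $W$ of degree at most $\Gamma$ contains at most $Mp^{\dim W-v}$ of them, then together they contain at least $p^v|\cC|/(\Gamma M)$ points of $\F_p^n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cover} to the set $B$ of these points. By (V4), $|\cC|\le\sum_{W\in\cW}Mp^{\dim W-v}\le M\Gamma|B|p^{-v}$.
\end{proof}

Primality is needed here. Over $\F_q$ with $q=p^2$, the Hermitian surface contains about $q^2$ lines but only about $q^{5/2}$ points \citep{MT,EH}, and a surface of bounded degree contains only $O(\sqrt q)$ of these lines.

\section{From linear degree to bounded degree}\label{sec:key}

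In this section we prove Lemma~\ref{lem:key}. The coefficients of $Q_x$ will be rational functions of boundedly many derivatives of a smooth variety through $x$. We first construct such functions in characteristic zero, then show that finitely many formulas suffice, and finally apply the formulas in characteristic $p$. Polynomials are written in variables $T=(T_1,\dots,T_n)$.

\subsection{Jets}

Fix $1\le d<n$. Think of a smooth $d$-dimensional variety as a graph over the first $d$ coordinates. Its position and derivatives at a point are recorded by the polynomial ring
\[
\cJ=\Z\big[x_1,\dots,x_d,\ x_{j,\nu}:\ d<j\le n,\ \nu\in\N^d\big].
\]
Put $x_j=x_{j,0}$ for $j>d$, and $x=(x_1,\dots,x_n)$. The ring has commuting derivations $\partial_1,\dots,\partial_d$. The derivation $\partial_i$ sends $x_i$ to $1$, sends the other $x_l$ with $l\le d$ to $0$, and raises the $i$th entry of $\nu$ in $x_{j,\nu}$ by one.

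For a tuple $g=(g_1,\dots,g_{n-1})$ of polynomials of degree at most $t$, define the vector field
\[
\xi_gF=\det(\nabla F,\nabla g_1,\dots,\nabla g_{n-1}),\qquad\text{with components }\xi_{g,j}=\xi_gT_j .
\]
It annihilates every $g_i$. Let $\bg$ be such a tuple with indeterminate coefficients, and let $\cJ[\bg]$ be the polynomial ring over $\cJ$ in these coefficients. Each $\partial_i$ treats them as constants. Define a derivation and an ideal of $\cJ[\bg]$ by
\[
\fd=\sum_{i\le d}\xi_{\bg,i}(x)\,\partial_i,
\qquad
\cI=\Big(\fd^{\,l}\big(\fd x_j-\xi_{\bg,j}(x)\big):\ l\ge0,\ d<j\le n\Big).
\]
Informally, the equations $\cI$ say that the integral curve of $\xi_\bg$ through $x$ stays on the graph.

\subsection{A polynomial that is constant along algebraic curves}

\begin{lemma}\label{lem:formal}
Let $\fp$ be a prime ideal of $\cJ$ with $\fp\cap\Z=0$ that is closed under all the $\partial_i$. Let $K_0$ be the fraction field of $\cJ/\fp$, and let $K$ be its algebraic closure. There is $Q\in K_0[T]$, with one coefficient equal to $1$, such that $Q(x)=0$ and
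\[
\sum_{i\le d}\xi_{g,i}(x)\,\partial_ia=0
\]
for every coefficient $a$ of $Q$ and every zero $g$ of $\cI$ over $K$.
\end{lemma}

\begin{proof}
The $\partial_i$ extend uniquely to commuting derivations of $K$. We let them act coefficientwise on polynomials and power series. Let $\zeta=(\zeta_1,\dots,\zeta_d)$, and let $\tau:K\to K[[\zeta]]$ be the Taylor homomorphism $\tau a=\sum_\nu(\partial^\nu a)\zeta^\nu/\nu!$. It satisfies
\begin{equation}\label{eq:taylor}
\partial_{\zeta_i}(\tau a)=\tau(\partial_ia)=\partial_i(\tau a).
\end{equation}
For $Q\in K[T]$ put $f_Q=Q(\tau x)\in K[[\zeta]]$. Here $\tau$ is not applied to the coefficients of $Q$. Let $\ord$ denote order of vanishing at $0$. For a zero $g$ of $\cI$ put $\omega_g=(\xi_{g,i}(x))_{i\le d}\in K^d$.

Set $t_1=t^{n-1}$. Since $d<n$, we can fix $k$ with $\binom{k+n}{n}>\binom{dt_1k+d}{d}$. By linear algebra there is a nonzero $Q_0\in K[T]$ with
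\begin{equation}\label{eq:aux}
\deg Q_0\le k\qquad\text{and}\qquad\ord f_{Q_0}>dt_1k .
\end{equation}
We will show that the order of vanishing drops by at most $t_1k$ along each curve, and that chains of $d$ curves suffice.

\paragraph{Step 1: zeros of $\cI$ give algebraic arcs.}
Let $g$ be a zero of $\cI$ with $\omega_g\ne0$. Let $e=e_g\in(sK[[s]])^d$ solve the formal differential equation $e_i'=\xi_{g,i}(\gamma)$, $i\le d$, where $\gamma=(\tau x)(e(s))$. Note that $e'(0)=\omega_g$.

Consider the homomorphism $\cJ[\bg]\to K[[s]]$ that sends $a\in\cJ$ to $(\tau a)(e(s))$ and sends $\bg$ to $g$. By \eqref{eq:taylor}, it carries $\fd$ to differentiation in $s$. Since $g$ is a zero of $\cI$, all derivatives of $\gamma_j'-\xi_{g,j}(\gamma)$ vanish at $s=0$ for $j>d$. Thus $\gamma'=\xi_g(\gamma)$ in all $n$ coordinates, and each $g_i(\gamma)$ is constant.

As $\xi_g(x)\ne0$, the set $\{g=g(x)\}$ is a smooth curve near $x$, and $\gamma$ parametrizes it with $\gamma'(0)\ne0$. Its component through $x$ has degree at most $t_1$. So (V1) gives the case $l=0$ of the following statement about all $Q\in K[T]$ of degree at most $k$:
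\begin{equation}\label{eq:propagate}
\ord f_Q>t_1k+l\quad\Longrightarrow\quad(\partial_\zeta^\nu f_Q)(e(s))=0\ \text{ for all }|\nu|\le l .
\end{equation}

\paragraph{Step 2: \eqref{eq:propagate} holds for all $l$.}
Assume it for $l$, and let $\ord f_Q>t_1k+l+1$. By \eqref{eq:taylor},
\[
f_{\partial_iQ}=\partial_if_Q-\partial_{\zeta_i}f_Q ,
\]
so $\ord f_{\partial_iQ}>t_1k+l$. Fix $\nu$ with $|\nu|=l$, and put $h=\partial_\zeta^\nu f_Q$. The induction hypothesis, applied to $Q$ and to $\partial_iQ$, gives $h(e)=0$ and $(\partial_ih)(e)=(\partial_{\zeta_i}h)(e)$. Applying $\partial_i$ to the identity $h(e)=0$, we obtain
\[
(\partial_{\zeta_i}h)(e)+\sum_{j\le d}(\partial_ie_j)\,(\partial_{\zeta_j}h)(e)=0\qquad(i\le d).
\]
The matrix of this linear system is the identity modulo $s$. Hence $(\partial_{\zeta_j}h)(e)=0$ for all $j$, as required.

\paragraph{Step 3: chains of arcs.}
We construct vectors $E_j\in K[[s_1,\dots,s_j]]^d$ without constant term, starting from $E_0=0$. Let $L_j$ be the fraction field of $K[[s_1,\dots,s_j]]$, and let $\psi_j:K\to L_j$ be the field embedding $\psi_j(a)=(\tau a)(E_j)$. Suppose that, for some zero $g$ of $\cI$, the vector $\psi_j(\omega_g)$ is outside the $L_j$-span of $\partial_{s_1}E_j,\dots,\partial_{s_j}E_j$. Then put
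\[
E_{j+1}=E_j+(\psi_je_g)(s_{j+1}),
\]
where $\psi_j$ acts on coefficients. At $s_{j+1}=0$, the partial derivatives of $E_{j+1}$ are those of $E_j$ together with $\psi_j(\omega_g)$. By induction they are linearly independent. The construction therefore stops at some $\ell\le d$. Write $E,L,\psi$ for $E_\ell,L_\ell,\psi_\ell$. Then
\begin{equation}\label{eq:span}
\psi(\omega_g)\in\operatorname{span}_L(\partial_{s_1}E,\dots,\partial_{s_\ell}E)\quad\text{for every zero $g$ of $\cI$.}
\end{equation}

We claim that $f_{Q_0}(E_j+\zeta)$ has order greater than $(d-j)t_1k$ in $\zeta$, for every $j\le\ell$. For $j=0$ this is \eqref{eq:aux}. For the induction step, observe that \eqref{eq:propagate} says that one system of homogeneous $K$-linear equations in the coefficients of $Q$ implies another. Such an implication remains true after extending scalars along $\psi_j$. Taylor's formula gives $\psi_j(\tau x)=(\tau x)(E_j+\zeta)$. So \eqref{eq:propagate} holds for $Q\in L_j[T]$, with $f_Q$ replaced by $Q((\tau x)(E_j+\zeta))$ and $e$ replaced by $\psi_je$. Apply this to $Q_0$, whose coefficients we view as constant power series in $L_j$, with $l=(d-j-1)t_1k$. We get $(\partial_\zeta^\nu f_{Q_0})(E_{j+1})=0$ for all $|\nu|\le l$, which proves the claim. In particular,
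\begin{equation}\label{eq:relation}
Q_0(\psi(x))=f_{Q_0}(E)=0 .
\end{equation}

\paragraph{Step 4: making the coefficients constant.}
The $K$-span of all the $\omega_g$ is invariant under $\mathrm{Gal}(K/K_0)$, so it has a basis in $K_0^d$. For a basis vector $\omega$, let $\partial_\omega=\sum_i\omega_i\partial_i$. This is a derivation of $K_0$. By \eqref{eq:span}, $\psi(\omega)=\sum_i\lambda_i\partial_{s_i}E$ for some $\lambda_i\in L$. The derivation $\theta_\omega=\sum_i\lambda_i\partial_{s_i}$ of $L$ annihilates the coefficients of $Q_0$. By the chain rule and \eqref{eq:taylor}, it satisfies $\theta_\omega\circ\psi=\psi\circ\partial_\omega$.

Write $Q_0=\sum_{|\mu|\le k}q_\mu T^\mu$. Applying the $\theta_\omega$ repeatedly to \eqref{eq:relation} gives $\sum_\mu q_\mu\psi(\Theta x^\mu)=0$ for every composition $\Theta$ of the $\partial_\omega$, including the empty one. So the linear system
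\[
\sum_{|\mu|\le k}a_\mu\,\Theta x^\mu=0\qquad\text{for all }\Theta,
\]
whose coefficients lie in $K_0$, has a nonzero solution in an extension field. It therefore has one in $K_0$.

Differentiating these equations shows that their solution space over $K_0$ is closed under each $\partial_\omega$. Take a nonzero solution $(a_\mu)$ of minimal support, scaled so that one entry is $1$. Then $(\partial_\omega a_\mu)$ is a solution with smaller support, so it is zero. The polynomial $Q=\sum_\mu a_\mu T^\mu$ has the required properties, because every $\omega_g$ is a linear combination of the basis vectors.
\end{proof}

\subsection{Finitely many formulas suffice}

A \emph{case} is a finite conjunction of conditions $G=0$ and $G\ne0$ with $G\in\cJ$. A homomorphism from $\cJ$ to a field \emph{satisfies} a case if the images of these elements meet the conditions.

\begin{lemma}\label{lem:cases}
There are $p_0$ and a finite list of cases, depending only on $n,d,t$, such that every homomorphism from $\cJ$ to a field of characteristic $p>p_0$ satisfies one of them. Each case is of one of two kinds.
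\begin{enumerate}
\item[(a)] It consists of the conditions $G=0$ and $\partial_iG\ne0$, for some $G$ and $i$.
\item[(b)] It comes with finitely many elements $A_\mu\in\cJ$, one of which is denoted by $A$, and it includes the conditions $A\ne0$ and $\sum_\mu A_\mu x^\mu=0$. Every homomorphism from $\cJ[\bg]$ to a field that satisfies the case and annihilates $\cI$ also annihilates all the elements $A\,\fd A_\mu-A_\mu\,\fd A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether a homomorphism satisfies a case depends only on its kernel, which is a prime ideal. We assign to each prime ideal $\fp$ a case that it satisfies. If $\fp$ contains a prime number $q$, we use the auxiliary case $q=0$. Otherwise, if $\fp$ is not closed under some $\partial_i$, we use a case of kind (a).

For the remaining $\fp$, apply Lemma~\ref{lem:formal}. Write the coefficients of $Q$ as $A_\mu/A$ with $A_\mu\in\cJ$ and $A\notin\fp$, taking $A_\mu=A$ for a coefficient equal to $1$. The image in $K_0[\bg]$ of $F_\mu=A\,\fd A_\mu-A_\mu\,\fd A$ vanishes at all zeros of $\cI$. By the Nullstellensatz, after clearing denominators, there are $H\in\cJ\setminus\fp$ and $l\ge1$ with
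\[
HF_\mu^{\,l}\in\cI+\fp\,\cJ[\bg]\qquad\text{for all }\mu .
\]
These memberships involve only finitely many elements $G$ of $\fp$. The conditions $G=0$ for these elements, together with $H\ne0$, $A\ne0$ and $\sum_\mu A_\mu x^\mu=0$, form a case of kind (b).

The prime ideals form a closed subset of the compact space $\{0,1\}^{\cJ}$, and each case defines an open set. So finitely many cases cover all prime ideals. Let $p_0$ exceed every $q$ in the auxiliary cases among them, and discard those cases.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Write $\Bbbk=\overline{\F}_p$. Implied constants depend only on $n$ and $t$, and $c_0$ is taken sufficiently large in terms of them. In particular, $p$ exceeds $D$ and the numbers $p_0$ for all $d<n$.

\paragraph{The procedure.}
Given a zero $x$ of $P$, we compute $Q_x$ through a sequence of tests of the form ``does this polynomial vanish at $x$?'' Each tested polynomial lies in $\Bbbk[T]$ and depends only on $P$ and on the earlier answers. We maintain polynomials $P_1,\dots,P_r$ of degree $O(D)$ that vanish at $x$, and an $r\times r$ minor $\Delta$ of their Jacobian matrix with $\Delta(x)\ne0$.

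To start, test the partial derivatives of $P$ in a fixed sequence of nondecreasing order, until one is nonzero at $x$. This happens because $D<p$. That derivative has the form $\partial P_1/\partial T_i$ for a derivative $P_1$ tested earlier. This gives the state for $r=1$.

If $r=n$, output $Q_x=T_1-x_1$. Otherwise put $d=n-r$, and order the variables so that $\Delta$ involves the last $r$ of them. By Cramer's rule, $\Bbbk[T][1/\Delta]$ has derivations
\[
\tilde\partial_i=\frac{\partial}{\partial T_i}+\sum_{j>d}b_{ij}\frac{\partial}{\partial T_j}\qquad(i\le d)
\]
that annihilate $P_1,\dots,P_r$, where each $\Delta b_{ij}$ is a polynomial of degree $O(D)$. They commute, because their commutators annihilate $T_1,\dots,T_d,P_1,\dots,P_r$, whose Jacobian is invertible. Hence there is a homomorphism $J:\cJ\to\Bbbk[T][1/\Delta]$ that sends each generator $x_j$ to $T_j$ and satisfies $J\circ\partial_i=\tilde\partial_i\circ J$. For each of the finitely many elements $G$ named in Lemma~\ref{lem:cases}, write $JG=\widehat G/\Delta^{l}$, with $l=O(1)$ and $\deg\widehat G=O(D)$. Test all the $\widehat G$, and select the first case satisfied by $G\mapsto(JG)(x)$.

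If the case is of kind (a), put $P_{r+1}=\widehat G$. Then $P_{r+1}(x)=0$ and $(\tilde\partial_iP_{r+1})(x)\ne0$. The minor of $P_1,\dots,P_{r+1}$ in the variables $T_i,T_{d+1},\dots,T_n$ equals $\pm\Delta\cdot\tilde\partial_iP_{r+1}$, so it is nonzero at $x$. Continue with $r+1$.

If the case is of kind (b), output
\[
Q_x=\sum_\mu f_\mu(x)T^\mu,\qquad\text{where }f_\mu=JA_\mu/JA .
\]

There are at most $n$ rounds, so all degrees remain $O(D)$. The output is nonzero, has bounded degree, and vanishes at $x$. The initial stage may use many tests, but only one of them has the answer ``nonzero''. So the entire run has $O(1)$ such answers.

\paragraph{Most points of a variety follow the same run.}
Let $V\subseteq\{P=0\}$ be a variety of dimension $v$ and degree at most $t$. If $v=0$ there is nothing to prove, so assume that $v\ge1$. Run the procedure on the generic point $x^*$ of $V$, whose coordinates lie in the function field $\Bbbk(V)$. Let $H_V$ be the product of the tested polynomials that are nonzero at $x^*$. It has degree $O(D)$. All other tested polynomials vanish on $V$, so every $x\in V$ with $H_V(x)\ne0$ gives the same answers as $x^*$.

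The polynomials $P_1,\dots,P_r$ vanish on $V$ and have independent gradients at $x^*$. So $r\le n-v<n$, and the run ends in a case of kind (b). It remains to show that each $f_\mu$ is constant on $V$.

\paragraph{The coefficients have zero differential.}
By (V2), choose $n-v$ polynomials of degree at most $t$ that vanish on $V$ and have independent gradients at $x^*$. Choose $v$ coordinate functions that complete these gradients to a basis. Let $g$ consist of the $n-v$ polynomials and all but one of the $v$ coordinates. Then $\xi_g(x^*)$ is tangent to $V$, so $\xi_g$ induces a derivation of $\Bbbk(V)$. The $v$ derivations obtained in this way span all $\Bbbk$-derivations of $\Bbbk(V)$.

The vector $\xi_g(x^*)$ is annihilated by the differentials of $P_1,\dots,P_r$. Hence $\xi_g$ and $\sum_{i\le d}\xi_{g,i}\tilde\partial_i$ agree at $x^*$. It follows that the homomorphism $\cJ[\bg]\to\Bbbk(V)$ given by $G\mapsto(JG)(x^*)$ and $\bg\mapsto g$ carries $\fd$ to $\xi_g$. It annihilates each $\fd x_j-\xi_{\bg,j}(x)$, and therefore all of $\cI$. By Lemma~\ref{lem:cases}(b), $\xi_gf_\mu=0$ on $V$. Thus $f_\mu|_V$ has zero differential, so it is a $p$th power in $\Bbbk(V)$.

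\paragraph{The coefficients are constant.}
Write $f_\mu=F_1/F_2$, where $F_1,F_2$ have degree $O(D)$ and $F_2(x^*)\ne0$. Pick a smooth point $a\in V$ with $F_2(a)\ne0$. Then $f_\mu-f_\mu(a)$ is the $p$th power of an element of $\Bbbk(V)$. That element lies in the local ring of $V$ at $a$, which is integrally closed, and it vanishes at $a$. So $F_1-f_\mu(a)F_2$ vanishes on $V$ to order at least $p$ at $a$. For large $c_0$, the assumption $p>c_0D$ and (V1) force it to vanish on all of $V$. \qed

\section{The exact cost of an algebraic family}\label{sec:exact}

\subsection{Background on pseudofinite fields}

To describe large primes uniformly, we fix a nonprincipal ultrafilter on the set of primes and let $\F$ be the ultraproduct of the fields $\F_p$. It has characteristic zero. ``Almost all $p$'' refers to a set in the ultrafilter. A set $S\subseteq\F^m$ is \emph{$z$-definable} if it is defined by a first-order formula of rings with a finite tuple of parameters $z$. The same formula, with the $p$th components of the parameters, defines $S_p\subseteq\F_p^m$.

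Write $\td(a/z)$ for the transcendence degree of $\Q(z,a)$ over $\Q(z)$, and put
\[
I(a;b\mid z)=\td(a/z)-\td(a/z,b).
\]
This quantity is nonnegative, is symmetric in $a$ and $b$, and obeys the chain rule. We use four standard facts.

\begin{enumerate}
\item[(F1)] A first-order statement holds in $\F$ if and only if it holds in $\F_p$ for almost all $p$. Being a variety of a given dimension, containment of varieties, and the generic value of a Boolean combination of equations on a variety are definable conditions on the coefficients, uniformly in the field.
\item[(F2)] (Saturation.) Countably many definable sets with the finite intersection property have a common point. In particular, suppose that $y$ and $y'$ have the same \emph{type} over $z$, that is, they lie in the same $z$-definable sets. Then for each $w'$ there is $w$ such that $(y,w)$ and $(y',w')$ have the same type over $z$.
\item[(F3)] \citep{CDM} A nonempty $z$-definable set $S$ has a dimension $\dim S=\max_{a\in S}\td(a/z)$, which does not depend on the choice of $z$. There is $c$ such that $p^{\dim S}/c\le|S_p|\le cp^{\dim S}$ for almost all $p$. For the sets defined by one formula with varying parameters, these estimates are uniform, and having a given dimension is a definable condition on the parameters. We put $\dim\emptyset=-\infty$.
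\item[(F4)] If a collection of sets of primes contains a member of every nonprincipal ultrafilter, then finitely many of its members cover all but finitely many primes.
\end{enumerate}

\subsection{Algebraic information cost}

A \emph{family} consists of a finite tuple $z$ from $\F$, a variety $X\subseteq\A^n$ defined over $\Q(z)$, a nonempty $z$-definable set $Y$, and finitely many integer polynomials in $(y,x)$. We require that for every $y\in Y$, their zero set $V_y$ be a variety with $V_y\subsetneq X$. We keep the symbols $X$ and $V_y$ for the corresponding varieties over $\F_p$. Let $t$ bound the degrees of the $V_y$, and take $\Gamma$ and $\varepsilon_0$ as in Corollary~\ref{cor:isolate}.

\begin{definition}\label{def:kappa}
For $y\in Y$ let
\[
\kappa(y)=\min\big(I(w;y\mid z)-\codim_XW\big).
\]
The minimum is over the varieties $W$ with $V_y\subseteq W\subsetneq X$, and over the finite tuples $w$ from $\F$ that list the coefficients of a system of equations for $W$. The \emph{algebraic information cost} of the family is the integer $\kappa=\max(0,\max_{y\in Y}\kappa(y))$.
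\end{definition}

In units of $\log p$, the first term is the cost of selecting $W$ from a public random list. The second is the saving that comes from Bob holding a point of $W$. The next lemma shows that $\kappa$ governs both a covering and a packing.

\begin{lemma}\label{lem:kappa}
For every family there is $c$ such that the following hold for almost all $p$.
\begin{enumerate}
\item[(a)] There are weights $\lambda_W\ge0$ on the $\F_p$-varieties $W\subsetneq X$ of degree at most $c$ with
\[
\sum_{W\supseteq V_y}\lambda_W\ge1\ \text{ for all }y\in Y_p,\qquad\text{and}\qquad\sum_W\lambda_Wp^{-\codim_XW}\le cp^\kappa .
\]
\item[(b)] There is a nonempty $Y'_p\subseteq Y_p$ such that every $B\subseteq X(\F_p)$ isolates $V_y$ for at most a $cp^{-\kappa}$ fraction of $y\in Y'_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_w$ for the zero set of the system with coefficients $w$.

(a) Fix $y\in Y$ and a minimizer $w$. Put $a=\td(w/z)$, $b=\td(w/z,y)$ and $r=\codim_XW_w$, so that $a-b-r=\kappa(y)\le\kappa$. Let $S$ be the set of $w'$ that satisfy all polynomial equations of $w$ over $\Q(z)$, and for which $W_{w'}$ is a variety of codimension $r$ in $X$. This set is $z$-definable and has dimension $a$. By (F3), the set
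\[
Y^{(y)}=\big\{y'\in Y:\ \dim\{w'\in S:V_{y'}\subseteq W_{w'}\}\ge b\big\}
\]
is $z$-definable and contains $y$. Give each $w'\in S_p$ the weight $c'p^{-b}$, for a large constant $c'$. By (F3), the varieties containing $V_{y'}$ have total weight at least $1$ for every $y'\in Y^{(y)}_p$. The contribution to the second sum is $O(p^{a-b-r})=O(p^\kappa)$. There are only countably many $z$-definable sets, so by (F2) finitely many of the $Y^{(y)}$ cover $Y$. Add the corresponding weights.

(b) We may assume that $\kappa\ge1$. Fix $y$ with $\kappa(y)=\kappa$. By (V2), the varieties $W\subsetneq X$ of degree at most $\Gamma$ that are defined over the ground field all occur in one $z$-definable collection $\{W_w:w\in S\}$ of proper subvarieties of $X$. Put $b_w=\td(y/z)-\kappa-\codim_XW_w$. We claim that some $z$-definable $Y'\subseteq Y$ containing $y$ satisfies
\begin{equation}\label{eq:fano}
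\dim\{y'\in Y':V_{y'}\subseteq W_w\}\le b_w\qquad\text{for all }w\in S.
\end{equation}

Suppose not. For each such $Y'$, the set of $w$ violating \eqref{eq:fano} is definable and nonempty, and it shrinks with $Y'$. By (F2), a single $w$ violates \eqref{eq:fano} for all $Y'$. The condition $\td(y'/z,w)>b_w$ says that $y'$ avoids countably many algebraic sets. So (F2) also gives a $y'$ that lies in every $Y'$ and satisfies $V_{y'}\subseteq W_w$ and $\td(y'/z,w)>b_w$. Then $y'$ has the same type as $y$ over $z$. By (F2) once more, there is $w''\in S$ with $V_y\subseteq W_{w''}$ and $\td(y/z,w'')>b_{w''}$. The last inequality says that $I(w'';y\mid z)-\codim_XW_{w''}<\kappa$. This contradicts the choice of $y$ and proves the claim.

Since $y\in Y'$, we have $|Y'_p|=\Omega(p^{\td(y/z)})$. By \eqref{eq:fano} and (F3), each $\F_p$-variety $W\subsetneq X$ of degree at most $\Gamma$ contains $V_{y'}$ for an $O(p^{-\kappa-\codim_XW})$ fraction of $y'\in Y'_p$. Summing over the set $\cW$ of Corollary~\ref{cor:isolate}(a) gives (b).
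\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

By (F4), it suffices to prove the bounds for almost all $p$, with $\kappa_p$ equal to the algebraic information cost. Here $z$ is empty, $X=\A^n$, and $Y$ is the set of $y$ for which $V_y$ is a variety of dimension less than $n$. If $Y$ is empty, take $\kappa_p=0$. The set of primes given by Lemma~\ref{lem:kappa} does not depend on $\varepsilon$ or $\alpha$, and so neither does $\kappa_p$.

\paragraph{Lower bounds.}
By Corollary~\ref{cor:isolate}(b) and Lemma~\ref{lem:kappa}(b), we can apply Lemma~\ref{lem:packing} to the pairs $(V_y,\cD_{V_y,\A^n})$, $y\in Y'_p$, with $\theta=O(p^{-\kappa})$. This gives both lower bounds.

\paragraph{The protocol.}
Put $\rho=\varepsilon/(80\Gamma^2)$, and take the weights from Lemma~\ref{lem:kappa}(a). Using public coins, declare each $W$ \emph{active} independently with probability $\min(1,\lambda_W\ln(1/\rho))$. Give each active $W$ an independent uniform color from $\{1,\dots,M\}$. Let $B_j$ be the union of $W(\F_p)$ over the active $W$ of color $j$.

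Alice sends the color $j$ of the first active $W\supseteq V_y$ in a fixed order, or $j=1$ if there is none. Bob accepts if $x\in B_j$. With probability at least $1-\rho$ such a $W$ exists, and then $B_j\supseteq V_y(\F_p)$. Every other active variety has color $j$ with probability $1/M$. By (V3), the expected density of $B_j$ in $\F_p^n$ is at most
\[
\frac cp+\frac{c^2p^\kappa\ln(1/\rho)}{M}.
\]
This is at most $\rho$ for large $p$ and a suitable $M=O(p^\kappa)$. The protocol then has error at most $2\rho\le\varepsilon$ and cost $\kappa\log p+O(1)$.

\paragraph{The learner.}
Generate $B_1,\dots,B_M$ as above, independently of the data. Replace each set of density greater than $20\rho$ by the empty set. By Markov's inequality, with probability at least $1-\rho-1/20\ge0.9$, one of the resulting sets contains $V_y(\F_p)$. That set has error at most $10\rho\le1/8$.

We use the generic private learner of \citet{KLNRS}. Given $M$ hypotheses and $O((\ln M+1)/\alpha)$ examples, with an absolute constant, it $\alpha$-privately selects one whose error is within $1/8$ of the best with probability at least $0.9$. So with probability at least $0.81$ we obtain a set $B$ of density at most $20\rho$ and error at most $1/4$. Such a set contains at least half of $V_y(\F_p)$.

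Output the union of the varieties that Theorem~\ref{thm:cover} assigns to $B$ for $\delta=1/4$. This step does not use the data, so it preserves privacy. The union contains $V_y$ by (V4), and it has density at most $20\rho\Gamma^2\le\varepsilon$ by (V3). Finally, $\ln M=\kappa\ln p+O(1)$. \qed

\subsection{Two examples}

\paragraph{The error must be small.}
For graphs of polynomials $f$ of degree at most $t$ in the plane, Section~\ref{sec:apps} gives $\kappa_p=t$, since there $X=\A^2$. Now let $t$ be even. With probability at least $0.99$, a public random list of $O(p^{t/2})$ polynomials contains a $g$ for which $f-g$ is the square of a polynomial. Alice names $g$, and Bob accepts $(s,u)$ if $u-g(s)$ is a square in $\F_p$. For large $p$ this protocol has balanced error below $0.3$, and it costs only $\frac t2\log p+O(1)$ bits.

\paragraph{The integer can depend on the prime.}
Consider the lines $u_2=au_1+b$ over $\F_p[i]/(i^2+1)$, viewed as planes in $\F_p^4$. If $p\equiv3\pmod4$, these are lines over $\F_{p^2}$. By Chebyshev's inequality, a set of density at most $1/4$ contains half the points of only an $O(p^{-2})$ fraction of them, so $\kappa_p\ge2$. If $p\equiv1\pmod4$, each concept is a product of two lines over $\F_p$. Testing only the first factor shows that $\kappa_p\le1$.

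\section{Equality tests or logarithmic cost}\label{sec:gap}

We now prove Theorem~\ref{thm:gap}. By (F4), it suffices to show that one of the two alternatives holds for almost all $p$. Finitely many exceptional primes are absorbed into $c$.

For a tuple $a$ from $\F$, let $\cl(a)$ be the field of elements of $\F$ that are algebraic over $\Q(a)$. The \emph{locus} of a tuple over a field is the zero set of all polynomials over that field that vanish at the tuple. If a subfield of $\F$ is relatively algebraically closed in $\F$, then the locus over it of any tuple from $\F$ is irreducible over the algebraic closure, because the characteristic is zero.

Given a pair $(y,x)$ from $\F$, let $E=\cl(x)\cap\cl(y)$. This is the algebraic information common to the two players. Let $X$ be the locus of $x$ over $E$, and let $V\subseteq X$ be its locus over $\cl(y)$. Choose a finite tuple $z$ from $E$ such that $E$ is algebraic over $\Q(z)$ and $X$ is defined over $\Q(z)$. The generic value of $\varphi(y,\cdot)$ on $V$ is $\varphi(y,x)$. Call the pair \emph{hard} if the generic value of $\varphi(y,\cdot)$ on $X$ is different.

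\begin{lemma}
If no pair is hard, then there is $c$ such that $\varphi$ is a Boolean function of at most $c$ equality tests for almost all $p$.
\end{lemma}

\begin{proof}
Call a parameter-free formula $\sigma(u,y)$ \emph{finite} if the number of solutions $u$ in $\F$ is bounded independently of $y$. A \emph{matching test} is a formula $\exists u\,(\sigma(u,y)\wedge\sigma'(u,x))$ with $\sigma$ and $\sigma'$ finite. For almost all $p$, a matching test is a disjunction of boundedly many equality tests: each player lists the solutions of his or her formula, padding the list with private dummy symbols.

Suppose that $(y,x)$ and $(y',x')$ pass the same matching tests. Let $E,X,z$ be associated with the first pair, and let $E'=\cl(x')\cap\cl(y')$. The tuple $z$ satisfies a finite formula over $y$ and a finite formula over $x$, and adding conjuncts keeps a formula finite. So (F2) gives $z'$ such that $(z',y')$ has the type of $(z,y)$ and $(z',x')$ has the type of $(z,x)$.

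The entries of $z'$ lie in $E'$. Hence the transcendence degree of $E'$ is at least that of $E$, and by symmetry they are equal. So $E'$ is algebraic over $\Q(z')$. The locus $X'$ of $x'$ over $\Q(z')$ is the image of $X$ under $z\mapsto z'$. It is thus a variety, and it is also the locus of $x'$ over $E'$. The isomorphism $\Q(z,y)\cong\Q(z',y')$ shows that the generic value of $\varphi(y,\cdot)$ on $X$ equals that of $\varphi(y',\cdot)$ on $X'$. Neither pair is hard, so $\varphi(y,x)=\varphi(y',x')$.

The countably many matching tests therefore determine $\varphi$. By (F2), applied to quadruples $(y,x,y',x')$, finitely many of them already do. Now use (F1).
\end{proof}

\begin{lemma}
If some pair is hard, then there are $c,\varepsilon_0>0$ such that $\Rand_{\varepsilon_0}(\cC_p)\ge\log p-c$ for almost all $p$.
\end{lemma}

\begin{proof}
Let $(y,x)$ be hard, and put $b=\varphi(y,x)$. Append to $y$ the coefficients of equations for $V$, which lie in $\cl(y)$, and let $\varphi$ ignore the new coordinates. Then $V=V_y$ for a system of integer polynomials. Let $Y$ be the set of $y'$ such that $V_{y'}\subsetneq X$ is a variety, and $\varphi(y',\cdot)$ has generic value $b$ on $V_{y'}$ and $1-b$ on $X$. This is a family with $y\in Y$. We show that $\kappa(y)\ge1$.

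Work in a large algebraically closed field containing $\F$, and use bars for algebraic closures. The field $\overline{\Q(x)}\cap\overline{\Q(y)}$ is invariant under $\mathrm{Gal}(\overline\F/\F)$. So the minimal polynomial over $\F$ of each of its elements has coefficients in $E$, and the field equals $\overline{\Q(z)}$. Let $x^*$ be a generic point of $V$ over $\overline\F$. Both $x$ and $x^*$ are generic points of $V$ over $\overline{\Q(y)}$, so they are conjugate over that field. Hence
\[
\overline{\Q(x^*)}\cap\overline{\Q(y)}=\overline{\Q(z)}\qquad\text{and}\qquad\td(x^*/z)=\dim X .
\]

Let $W$ and $w$ be as in Definition~\ref{def:kappa}. We have $I(w;x^*\mid y)=0$, and $z$ is algebraic over each of $y$ and $x^*$. The chain rule gives
\[
I(w;y\mid z)=I(w;x^*\mid z)+I(w;y\mid x^*).
\]
Since $x^*\in W$, the first term on the right is at least $\codim_XW\ge1$. Suppose that the second term is zero. Then the locus of $w$ over $\overline{\Q(x^*,y)}$ is defined over $\overline{\Q(x^*)}$. It is also defined over $\overline{\Q(y)}$, because $I(w;x^*\mid y)=0$. Its smallest field of definition therefore lies in $\overline{\Q(z)}$. This gives $\td(w/z)=\td(w/x^*,y)$, and so $I(w;x^*\mid z)=0$, a contradiction. Thus $I(w;y\mid z)\ge\codim_XW+1$, and $\kappa(y)\ge1$.

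For almost all $p$ and every $y'\in Y_p$, (V3) and (V4) show that $\varphi(y',\cdot)$ takes its generic values on all but an $O(1/p)$ fraction of $V_{y'}(\F_p)$ and of $X(\F_p)$. By Corollary~\ref{cor:isolate}(b) and Lemma~\ref{lem:kappa}(b), we can apply Lemma~\ref{lem:packing} to the pairs $(\varphi(y',\cdot),\cD_{V_{y'},X})$, $y'\in Y'_p$, with $\theta=O(1/p)$.
\end{proof}

These lemmas give the two alternatives of Theorem~\ref{thm:gap}. In the first, hashing evaluates all the equality tests with $O(1)$ bits. In the second, error reduction gives $\Rand_{1/3}(\cC_p)=\Omega(\log p)$, while sending $y$ costs $O(\log p)$ bits. The statements about $\SCDP$ follow from the equivalence of \citet{FX}. \qed

\section{Conclusions and Open Problems}

Over prime fields, a sparse hypothesis can contain many bounded-degree varieties only for algebraic reasons. Combined with the communication characterization of \citet{FX}, this fact determines which algebraic classes are expensive under pure privacy. For irreducible concepts under balanced distributions, it reduces the cost to a dimension count.

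Several questions remain. The first is to find the leading constant in the distribution-free model. Theorem~\ref{thm:size} is sharp for some classes, but for a given class it can differ from the best upper bound by a factor of about the codimension. The second is to determine the balanced complexity at every constant error, where the example with squares shows that other protocols become useful. Finally, we would like explicit bounds on $\Gamma$, and a substitute for the covering theorem over large fields of small characteristic.

\end{document}
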